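# United In Uniform: Self-Attention And Virtual Nodes Share Only The Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbluth et al. (2024) proved that the graph transformer GPS and message-passing networks with a virtual node (MPGNN+VN) are incomparable when one network must serve graphs of all sizes. They gave one separating function in each direction, both on edgeless graphs. We determine how far these separations reach. Both models can take a global mean, so no function expressible by message passing and global means separates them. We prove that on graphs of bounded degree with finitely many features, every other function expressible by either model is inexpressible by the other. The main tool is a theorem that eliminates the exponentials of softmax while preserving a given semialgebraic specification. The degree bound is necessary: a simple Boolean property refutes the statement as soon as degrees may grow, however slowly. Finally, we show that the continuous linear-scaling targets separating virtual nodes from self-attention on edgeless graphs are exactly the counterexamples to the Pierce–Birkhoff property on a simplex.

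## 1 Introduction

Self-attention and virtual nodes are the two standard ways to add global communication to a message-passing network. Rosenbluth et al. (2024) compared them in the uniform setting, where a single network must approximate the target on graphs of every size. They showed that a virtual node can compute $|V|^2$, which grows too fast for GPS. They also showed that GPS can compute a particular rational function of two vertex counts, whose denominators a virtual node cannot produce.

Two examples do not tell us how much the models overlap. Each model might still reproduce much of the other by different means. The only evident overlap is the global mean, which is both a virtual node and an attention head with zero queries. Write MPGNN+Mean for message passing with global means. The strongest conceivable form of both separations is that *every* target outside this class is lost in passing from one model to the other. Our results are as follows.

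1. **The strongest form holds on graphs of bounded degree** with finitely many features. A target is expressible by both GPS and MPGNN+VN if and only if it is expressible by MPGNN+Mean (Corollary 4.6). There is no assumption on the target, or on the depth, width or real weights of the networks.
2. **It fails for every growing degree bound.** Both models decide exactly whether at least half of the vertices have maximum degree. MPGNN+Mean cannot, even if degrees grow arbitrarily slowly with the graph size (Theorem 4.8).

The first result is not a gate-by-gate simulation. A sum readout multiplies the error at each vertex by $|V|$, so replacing $\exp$ by a good polynomial approximation does not work. Moreover, a GPS may use exponentials that cancel only on part of the input space, through identities such as $e^ae^b=e^{a+b}$. We show that agreement with an MPGNN+VN depends on only finitely many such identities, and that they can all be preserved without exponentials.

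Section 2 defines the models, and Section 3 rewrites them as functions of vertex counts. Section 4 contains the results. The appendix states the theorems we cite and gives all proofs.

### 1.1 Related Work

The closest work is Rosenbluth et al. (2024), whose models and notion of expressivity we use. We also use two of their ideas: virtual nodes compute piecewise polynomial functions, and duplicating a graph amplifies errors. Cai et al. (2023) simulate full self-attention by virtual nodes, with networks that depend on the graph size.

Ahvonen et al. (2025) characterize GPS as a vertex classifier, relative to first-order logic over the reals and absolutely over floats. Kuusisto & Lutz (2026) survey this line of work. Sälzer et al. (2025) show that, without positional encodings, average-hard attention and uniform attention recognize the same languages, the semialgebraic counting properties. We borrow their method of multiplying by a frequency through masking and averaging. These results concern thresholded or floating-point outputs. We know of no earlier description of what the two models have in common under additive approximation.

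Lai et al. (2024) relate the Pierce–Birkhoff problem to transformers in which ReLU replaces softmax. Marcotte & Bruna (2026) apply the theorem of Ax (1971) to interpolation by attention networks. Our use of derivations of $\mathbb R$ follows ideas from exponential algebra (Kirby, 2010). Lemma 4.1 is an elementary case of the theory of o-minimal flows on tori (Peterzil & Starchenko, 2018).

## 2 Preliminaries

Graphs are finite, simple, nonempty and carry vertex features. We write $n=|V(G)|$. For a fixed finite feature set, $\mathcal G_\Delta$ is the class of graphs of maximum degree at most $\Delta$. MLPs have ReLU activations and real weights. Distances and balls refer to the maximum norm, and balls are closed.

**MPGNN+VN:** After an initial vertex-wise MLP, each layer performs two updates:
$$x_v\leftarrow x_v+U\big(x_v,\operatorname{AGG}_{u\in N(v)}x_u\big),\qquad x_v\leftarrow x_v+U'\big(\operatorname{AGG}_{u\in V}x_u\big).$$
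The second update is the virtual node. The output is the real number $F(\operatorname{AGG}_{v\in V}x_v)$, called the readout. Here $U,U',F$ are MLPs. Each aggregation is a coordinatewise sum, mean or max, with value $0$ on the empty set.

**GPS:** A GPS (Rampášek et al., 2022) has no virtual nodes. In each layer, attention heads
$$\frac{\sum_u \exp\langle W_Qx_v,W_Kx_u\rangle\, W_Vx_u}{\sum_u \exp\langle W_Qx_v,W_Kx_u\rangle}$$
run in parallel with message passing. The results are combined linearly and passed through a vertex-wise MLP, with skip connections. As in the uniform analysis of Rosenbluth et al., there are no normalization layers. Neither model receives positional encodings.

**MPGNN+Mean:** This is an MPGNN+VN whose virtual nodes all use the mean. Its neighborhood aggregations and its readout are unrestricted. Every such network is also computed by a GPS with $W_Q=0$, since MLPs can cancel skip connections and intermediate values can be kept in spare coordinates.

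**Expressivity:** A model *expresses* a function $f$ on a graph class if, for every $\varepsilon>0$, some network of the model is within $\varepsilon$ of $f$ on the whole class.

**Function Classes:** Let $\Pi\subset\mathbb R^k$ be the probability simplex.

- $\mathcal L$ is the set of functions $\max_i\min_jP_{ij}$ on $\Pi$, for finitely many real polynomials $P_{ij}$.
- A function on $\mathbb R^N$ is *max-rational* if it is built from coordinates and real constants by $+$, $\times$, $\max$ and $t\mapsto1/\max(t,1)$.
- An *exponential program* is a map $s(p)=\Psi(p,y_1,\dots,y_m)$ on $\Pi$, where $y_i=\exp u_i(p,y_1,\dots,y_{i-1})$ and $\Psi,u_1,\dots,u_m$ are max-rational.

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. *Definable* means definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Exponential programs are definable and Lipschitz.

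## 3 Networks As Functions Of Counts

The depth-$0$ type of a vertex is its feature. Its depth-$(i+1)$ type consists of its depth-$i$ type and the multiset of depth-$i$ types of its neighbors. Fix a depth $r$, and let $1,\dots,k$ be the depth-$r$ types occurring in $\mathcal G_\Delta$.

Let $c(G)\in\mathbb N^k$ count the vertices of each type, and let $S=\{c(G):G\in\mathcal G_\Delta\}$. We also consider real counts $c\in O:=\mathbb R_{\ge0}^k\setminus\{0\}$. We always write $n=\sum_jc_j$ and $p=c/n\in\Pi$.

**Lemma 3.1.** *For networks with at most $r$ layers, the following hold on $\mathcal G_\Delta$.*

1. *In a GPS, the final feature of a type-$j$ vertex is $s_j(p)$ for an exponential program $s_j$.*
2. *The output of an MPGNN+VN is $g(c)$ for a semialgebraic $g:O\to\mathbb R$. At each point, $g$ equals one of finitely many fixed polynomials in $(n,p)$.*
3. *In an MPGNN+Mean, the coordinates of each $s_j$ lie in $\mathcal L$.*

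*Conversely, any $s_1,\dots,s_k\in\mathcal L^d$ are the final features of some MPGNN+Mean.*

A set is *semilinear* if it is a finite union of sets $c_0+\mathbb Nb_1+\dots+\mathbb Nb_d$ with $c_0,b_i\in\mathbb N^k$.

**Lemma 3.2.** *The set $S$ is semilinear, and the closure $\Pi_0$ of $\{c/n:c\in S\}$ is a polytope.*

## 4 The Common Expressivity Of GPS And MPGNN+VNs

**Prelude.** Suppose that a GPS and an MPGNN+VN nearly agree on $\mathcal G_\Delta$. We turn this agreement into a semialgebraic condition that the exponential program of the GPS satisfies at every real point of $\Pi$. We then satisfy the same condition without exponentials, and finally remove the divisions.

### 4.1 Agreement On Graphs Extends To Real Counts

Virtual nodes can test polynomial equations in the counts. Their values at integer points therefore need not resemble their values nearby. The next two lemmas deal with this.

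**Lemma 4.1.** *Let $X\subseteq\mathbb R^d$ be definable and at positive distance from $\mathbb Z^d$. Then there are finitely many nonzero $a_i\in\mathbb Z^d$ such that $\min_i|a_i\cdot x|$ is bounded on $X$.*

**Lemma 4.2.** *Let $A:O\to\mathbb R$ be definable and Lipschitz, let $g:O\to\mathbb R$ be semialgebraic, and let $\varepsilon>0$. Suppose that $|A-g|\le\varepsilon$ on a semilinear set $S\subseteq O$. Then there are a semialgebraic set $T$ with $S\subseteq T\subseteq O$ and a semialgebraic $\tilde g:T\to\mathbb R$ such that $|A-\tilde g|\le4\varepsilon$ on $T$.*

### 4.2 Exponentials Can Be Eliminated

We first remove one exponential. For a vector $v$, write $v_{<m}=(v_1,\dots,v_{m-1})$, and read $e^v$ coordinatewise.

**Lemma 4.3.** *Let $B=[-b,b]^m$, and let $W\subseteq\mathbb R^{2m}$ be a semialgebraic set containing $(v,e^v)$ for all $v\in B$. Then there are an integer $N\ge1$ and a max-rational function $E$ such that*
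$$\big(v,\;e^{v_{<m}},\;E(v,e^{v_{<m}/N})\big)\in W\qquad\text{for all }v\in B.$$

The proof shows that $W$ leaves room to perturb $e^{v_m}$, except along finitely many hyperplanes with rational slopes. On each of these hyperplanes, $e^{v_m}$ is a monomial in the other exponentials. The maximum of one Taylor lower bound per hyperplane then serves as $E$. Iterating gives our main tool.

**Theorem 4.4.** *If a semialgebraic set $W\subseteq\Pi\times\mathbb R^d$ contains the graph of an exponential program, then it contains the graph of a max-rational map on $\Pi$.*

The set $W$ need not be open, so it can prescribe exact equalities.

### 4.3 GPS And MPGNN+VNs Share Only The Mean

**Theorem 4.5.** *Let $\varepsilon>0$. If a GPS and an MPGNN+VN differ by at most $\varepsilon$ on $\mathcal G_\Delta$, then some MPGNN+Mean differs from the GPS by at most $9\varepsilon$ on $\mathcal G_\Delta$.*

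The factor $9$ does not depend on the networks, which gives the main result.

**Corollary 4.6.** *A function on $\mathcal G_\Delta$ is expressible by both GPS and MPGNN+VN if and only if it is expressible by MPGNN+Mean.*

As an application, consider edgeless graphs with $k$ features and targets $f_\varphi(G)=n\,\varphi(p)$, where $\varphi:\Pi\to\mathbb R$ is continuous. The rational target of Rosenbluth et al. has this form. It is natural to ask whether their other target, $n^2$, can be replaced by one of this form too. Call $\varphi$ *piecewise polynomial* if at each point it equals one of finitely many fixed polynomials.

**Corollary 4.7.** *Let $\varphi:\Pi\to\mathbb R$ be continuous.*

1. *MPGNN+VN expresses $f_\varphi$ if and only if $\varphi$ is piecewise polynomial.*
2. *Both MPGNN+VN and GPS express $f_\varphi$ if and only if $\varphi\in\mathcal L$.*

So $f_\varphi$ can replace $n^2$ exactly when $\varphi$ is piecewise polynomial but is not a max-min of polynomials. Whether such functions exist is the Pierce–Birkhoff problem (Birkhoff & Pierce, 1956), posed on the simplex. We neither use nor claim an answer to it.

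### 4.4 The Degree Bound Cannot Be Relaxed

On graphs with the constant feature $1$, let $f_{\rm top}(G)=1$ if at least half of the vertices have maximum degree, and let $f_{\rm top}(G)=0$ otherwise.

**Theorem 4.8.** *Some GPS and some MPGNN+VN compute $f_{\rm top}$ exactly on all graphs. For every function $\omega(n)\to\infty$, every MPGNN+Mean errs by at least $1/2$ on some graph of maximum degree at most $\omega(n)$.*

The MPGNN+VN finds the maximum degree with a max aggregation. The GPS estimates it by attention and checks the estimate in its readout. Global means reveal only finitely many piecewise polynomial statistics of the degrees, and these can all be held fixed while $f_{\rm top}$ changes.

## 5 Conclusion

On graphs of bounded degree with finitely many features, the separations of Rosenbluth et al. extend to every target that is not already expressible with global means. No growing degree bound admits the same conclusion. Our proof gives no bound on the size of the resulting MPGNN+Mean. It also does not cover positional encodings or a continuum of features, and we leave these cases open.

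## References

- V. Ahvonen, M. Funk, D. Heiman, A. Kuusisto, C. Lutz. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.
- M. Artin. On the solutions of analytic equations. *Invent. Math.* 5, 1968.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- G. Birkhoff, R. S. Pierce. Lattice-ordered rings. *An. Acad. Brasil. Ciênc.* 28, 1956.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- C. Cai, T. S. Hy, R. Yu, Y. Wang. On the connection between MPNN and graph transformer. ICML, 2023.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- S. Ginsburg, E. Spanier. Bounded ALGOL-like languages. *Trans. AMS* 113, 1964.
- M. Henriksen, J. Isbell. Lattice-ordered rings and function rings. *Pacific J. Math.* 12, 1962.
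- J. Kirby. Exponential algebraicity in exponential fields. *Bull. LMS* 42, 2010.
- E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM J. Comput.* 44, 2015.
- A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- Z. Lai, L.-H. Lim, Y. Liu. Attention is a smoothed cubic spline. arXiv:2408.09624, 2024.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
- Y. Peterzil, S. Starchenko. Algebraic and o-minimal flows on complex and real tori. *Adv. Math.* 333, 2018.
- L. Rampášek et al. Recipe for a general, powerful, scalable graph transformer. NeurIPS, 2022.
- E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin, M. Grohe. Distinguished in uniform: self-attention vs. virtual nodes. ICLR, 2024.
- M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, A. W. Lin. The counting power of transformers. arXiv:2505.11199, 2025.

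## A Cited Results

**Tame Geometry** (Bochnak et al., 1998; Bierstone & Milman, 1988; van den Dries & Miller, 1996). Semialgebraic sets are closed under first-order definitions, and a semialgebraic family of nonempty sets has a semialgebraic choice function. The same holds for definable sets. We also use the following facts.

- A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_t\ge0\}$.
- A definable function of one variable is eventually $C^1$ with monotone derivative.
- A definable set is a finite union of connected analytic submanifolds.
- *Curve selection.* If $x$ lies in the closure of a definable set $X$, some analytic arc $\gamma$ has $\gamma(0)=x$ and $\gamma(\tau)\in X$ for small $\tau>0$.
- *Łojasiewicz inequality.* If $f,g$ are continuous and definable on a compact set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|f|\ge\kappa|g|^M$ for some $\kappa>0$ and some integer $M\ge1$.

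**Ax's Theorem** (Ax, 1971, Theorem 3). Let $K$ be a field of characteristic $0$, and let $\mathcal D$ be a set of derivations of $K$ with common kernel $K_{\mathcal D}$. Let $v_1,\dots,v_t\in K$ be $\mathbb Q$-linearly independent modulo $K_{\mathcal D}$. Let $y_i\in K^\times$ satisfy $Dy_i=y_iDv_i$ for all $D\in\mathcal D$. Then
$$\operatorname{trdeg}_{K_{\mathcal D}}K_{\mathcal D}(v,y)\ge t+\operatorname{rank}(Dv_i)_{D,i}.$$

**Artin Approximation** (Artin, 1968). Suppose that $\hat v\in\mathbb R[[\tau]]^m$ solves finitely many equations that are analytic near $\hat v(0)$. Then these equations have convergent solutions agreeing with $\hat v$ to any prescribed order.

**Semilinear Sets** (Ginsburg & Spanier, 1964). Semilinear sets are closed under intersection with rational hyperplanes. Each has a representation in which the periods $b_1,\dots,b_d$ of every piece are linearly independent.

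**Spectra** (Kopczyński & Tan, 2015). For a sentence of two-variable logic with counting and unary predicates $P_1,\dots,P_k$, the vectors $(|P_1|,\dots,|P_k|)$ of its finite models form a semilinear set.

## B Networks As Functions Of Counts, Proofs

We begin with two closure properties. The class $\mathcal L$ is a vector space closed under max and min. It is also closed under products (Henriksen & Isbell, 1962). On $\Pi$ this is immediate: add constants to make all polynomials in both factors nonnegative, and distribute the product over max and min.

Consequently, every max-rational map on $\Pi$ has the form
$$\psi/Q,\qquad\psi\in\mathcal L^d,\quad Q\in\mathcal L,\quad Q\ge1.\tag{1}$$
Indeed, common denominators handle $+$, $\times$ and $\max$, and $1/\max(\psi/Q,1)=Q/\max(\psi,Q)$.

**Proof of Lemma 3.1.** By induction, the feature of a vertex after $i$ layers depends only on $c$ and on its depth-$i$ type. For a fixed type, neighborhood aggregation and MLPs use only affine maps and maxima.

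An attention head computes $\sum_jp_je^{a_j}w_j/\sum_jp_je^{a_j}$, where the scores $a_j$ and values $w_j$ are exponential programs. The denominator is at least some $\kappa>0$ on the compact set $\Pi$. For $t\ge\kappa$ we have $1/t=\kappa^{-1}/\max(t/\kappa,1)$. This proves item 1.

Global aggregations compute $n\sum_jp_jw_j$, $\sum_jp_jw_j$ or $\max_{j:c_j>0}w_j$. All three preserve the form in item 2. The second preserves $\mathcal L$, which proves item 3.

For the converse, $r$ rounds of sum aggregation compute the indicator $\mathbf 1_j$ of every type, since an MLP can interpolate any finite table. Suppose that all vertices hold a monomial $P(p)\in[0,1]$. Then the mean of $\operatorname{ReLU}(P(p)+\mathbf 1_j-1)$ is $p_jP(p)$. So all vertices can obtain any polynomial in $p$, and hence any member of $\mathcal L$. These values are bounded, so an MLP can use the indicators to select $s_j(p)$ at the type-$j$ vertices. ∎

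**Proof of Lemma 3.2.** Membership in $\mathcal G_\Delta$ and each depth-$r$ type are expressible in two-variable logic with counting. Hence $S$ is semilinear. By disjoint union, $S$ is closed under addition, so the closure of $\mathbb R_{\ge0}S$ is a convex cone. It contains the base points and periods of a semilinear representation of $S$, and is therefore generated by them. The set $\Pi_0$ is its intersection with $\Pi$. ∎

## C Common Expressivity, Proofs

**Proof of Lemma 4.1.** Let the distance be at least $\delta\in(0,1/2)$. The trigonometric polynomial $\theta(x)=\prod_{i=1}^d\cos^{2N}(\pi x_i)$ has constant term
$$\theta_0=\Big(4^{-N}\tbinom{2N}{N}\Big)^d\ge(2N+1)^{-d}.$$
On $X$ it is at most $\cos^{2N}(\pi\delta)$. Fix $N$ with $\sup_X\theta<\theta_0$, and let the $a_i$ be the nonzero frequencies of $\theta$.

Suppose that $\min_i|a_i\cdot x|$ is unbounded on $X$. Definable choice gives a definable curve $\gamma(t)\in X$ with $|a_i\cdot\gamma(t)|\ge t$ for all $i$. The derivative of $a_i\cdot\gamma$ is eventually monotone, so its absolute value is eventually at least $1/2$. For a large fixed $t_0$, integration by parts shows that $\int_{t_0}^{t_1}\exp(2\pi\sqrt{-1}\,a_i\cdot\gamma(t))\,dt$ is bounded as $t_1\to\infty$. The average of $\theta\circ\gamma$ over $[t_0,t_1]$ therefore tends to $\theta_0$, a contradiction. ∎

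**Proof of Lemma 4.2.** The conclusion is preserved under finite unions of sets $S$. So assume that $S=c_0+\mathbb Nb_1+\dots+\mathbb Nb_d$ with independent periods, and use induction on $d$. The case $d=0$ is trivial. Through the injective map $z\mapsto c_0+\sum_iz_ib_i$, regard $A$ and $g$ as functions on $\mathbb R^d_{\ge0}$.

Choose $\eta>0$ such that $A$ varies by at most $\varepsilon$ on every cube $C_z=z+[0,\eta]^d$. Put
$$Y_{z,t}=\{w\in C_z:|g(w)-t|\le2\varepsilon\}.$$
There is a $\delta>0$ such that, for all $z$ and $t$,
$$Y_{z,t}\ \text{ or }\ C_z\setminus Y_{z,t}\ \text{ contains a ball of radius }\delta.\tag{2}$$
To see this, note that membership in $Y_{z,t}$ is determined on $C_z$ by the signs of boundedly many polynomials in $w$ of bounded degree. Multiply those that are not identically zero, and scale the product to have maximum absolute value $1$ on $C_z$. By equivalence of norms, its gradient on $C_z$ is bounded independently of $z$ and $t$. So it has no zero on some ball of fixed radius in $C_z$, and all the signs are constant on that ball.

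Call $w\in\mathbb R_{\ge0}^d$ *bad* if $|A(w)-g(w)|>\varepsilon$. Let $X$ be the set of centers of $\delta$-balls that consist of bad points. No integer point is bad, so Lemma 4.1 applies to $X$. For sufficiently large $\beta$, the cube $C_z$ is disjoint from $X$ whenever $z$ lies in the semialgebraic set
$$T_0=\{z\in\mathbb R^d_{\ge0}:\min_i|a_i\cdot z|>\beta\}.$$

Let $z\in T_0$. Call $t$ *admissible* at $z$ if $Y_{z,t}$ contains a $\delta$-ball. This is a semialgebraic relation. All points of $C_z\setminus Y_{z,A(z)}$ are bad, so $A(z)$ is admissible by (2). If $t$ is admissible, then $Y_{z,t}$ contains a point $w$ that is not bad, and
$$|t-A(z)|\le|t-g(w)|+|g(w)-A(w)|+|A(w)-A(z)|\le4\varepsilon.$$
A semialgebraic choice of an admissible value therefore defines $\tilde g$ on $T_0$.

The points of $\mathbb N^d\setminus T_0$ lie on finitely many rational hyperplanes. They form a semilinear set whose pieces have fewer than $d$ independent periods, so the induction hypothesis covers them. ∎

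**Proof of Lemma 4.3.** Define
$$Z=(B\times\mathbb R^m)\setminus W,\qquad Z'=\{(v,Y):(v,e^{v_{<m}},Y)\in Z\}.$$
We may assume that $Z'\ne\emptyset$. For $v\in B$, let $\rho(v)$ be the distance from $(v,e^{v_m})$ to $Z'$. This function is continuous and definable.

*Claim.* The zero set of $\rho$ is covered by finitely many hyperplanes $\ell_j=0$, where
$$\ell_j(v)=v_m-q_j\cdot v_{<m}-\alpha_j,\qquad q_j\in\mathbb Q^{m-1},\quad\alpha_j\in\mathbb R.$$

We first deduce the lemma. Take at least one hyperplane, and put $\ell=\min_j|\ell_j|$. The Łojasiewicz inequality gives $\rho\ge\kappa\ell^M$ on $B$. Let $P$ be a Taylor polynomial of $\exp$ at $0$ of odd degree, so that $P\le\exp$ on $\mathbb R$. If its degree is large enough, then for every $j$,
$$0\le e^{v_m}-e^{\alpha_j+q_j\cdot v_{<m}}P(\ell_j(v))\le\tfrac\kappa2|\ell_j(v)|^M\qquad(v\in B).$$
Put
$$E=\max_j\,e^{\alpha_j+q_j\cdot v_{<m}}P(\ell_j(v)).$$
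If $N$ is a common denominator of the $q_j$, then on $B$ this is a max-rational function of $v$ and $e^{v_{<m}/N}$. It satisfies $0\le e^{v_m}-E\le\frac\kappa2\ell^M$. Where $\ell=0$ we have $E=e^{v_m}$, and elsewhere $|E-e^{v_m}|<\rho$. In both cases $(v,E)\notin Z'$, as required.

It remains to prove the claim. The zero set of $\rho$ is a finite union of connected analytic manifolds. Suppose that one of them, $C$, lies in no hyperplane of the stated form. We will find a point $(v,e^v)$ in $Z$, contrary to the hypothesis.

*Step 1: a derivation of $\mathbb R$.* Regard $v_1,\dots,v_m$ as functions on $C$. Choose a maximal subfamily of $v_1,\dots,v_{m-1}$ that is $\mathbb Q$-linearly independent modulo constants, and add $v_m$ to it. By our assumption on $C$, the resulting family $(v_i)_{i\in I}$ is still independent. Each $j\notin I$ satisfies a relation on $C$ of the form
$$n_jv_j=\sum_{i\in I\setminus\{m\}}n_{ji}v_i+\beta_j,\qquad n_j,n_{ji}\in\mathbb Z,\quad n_j\neq0,\quad\beta_j\in\mathbb R.\tag{3}$$

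Fix polynomials whose signs define $Z$. Let $k_0\subset\mathbb R$ be a countable field containing their coefficients and all $\beta_j$ and $e^{\beta_j}$. Let $K$ be the fraction field of the ring $k_0[v,e^v]$ of analytic functions on $C$. The $k_0$-derivations of $K$ form a $K$-vector space of dimension $\operatorname{trdeg}_{k_0}K$. On this space consider the linear forms
$$\omega_i(D)=D(e^{v_i})/e^{v_i}-Dv_i.$$
Let $\mathcal D$ be the common kernel of the $\omega_i$ with $i\in I$.

A partial derivative in a chart of $C$ is a $k_0$-derivation from $K$ to the meromorphic functions of the chart, and every $\omega_i$ vanishes on it. By extension of scalars, it is a linear combination of members of $\mathcal D$. Thus every element of $K_{\mathcal D}$ is constant on $C$, and $(v_i)_{i\in I}$ is independent modulo $K_{\mathcal D}$.

By (3), a member of $\mathcal D$ is determined by its values on $(v_i)_{i\in I}$. The rank in Ax's theorem is therefore $\dim\mathcal D$, and
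$$\operatorname{trdeg}_{k_0}K\ge\operatorname{trdeg}_{K_{\mathcal D}}K\ge|I|+\dim\mathcal D.$$
Hence $D\mapsto(\omega_i(D))_{i\in I}$ is surjective. Choose $D$ with $\omega_m(D)=1$ and $\omega_i(D)=0$ for the other $i\in I$. By (3), $\omega_i(D)=0$ for all $i<m$.

The ring $k_0[v,e^v]$ is countable. By the Baire category theorem, there is a point $a\in C$ at which none of its nonzero elements vanishes. Evaluation at $a$ embeds $K$ in $\mathbb R$. Transport $D$ along this embedding and extend it to $\mathbb R$, which is possible in characteristic $0$. We obtain a derivation $D$ of $\mathbb R$ that kills $k_0$ and satisfies
$$D(e^{a_i})=e^{a_i}Da_i\quad(i<m),\qquad D(e^{a_m})=e^{a_m}(Da_m+1).\tag{4}$$

*Step 2: moving an arc onto the graph of $\exp$.* Since $\rho(a)=0$, curve selection gives an analytic arc $(v(\tau),Y(\tau))$ that starts at $(a,e^{a_m})$ and lies in $Z'$ for small $\tau>0$. Write $Y=e^{v_m+\eta}$ with $\eta\in\tau\mathbb R[[\tau]]$. Give each power series the sign of its first nonzero coefficient. Then the tuple of series $z=(v,e^{v_{<m}},Y)$ satisfies the sign conditions defining $Z$.

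For $\lambda\in\tau\mathbb R[[\tau]]$, define
$$\sigma_\lambda\Big(\sum_nb_n\tau^n\Big)=\sum_{n,j\ge0}\frac{D^jb_n}{j!}\,\lambda^j\tau^n.$$
By the Leibniz rule, this is a ring endomorphism of $\mathbb R[[\tau]]$. It is $\tau$-adically continuous, fixes $k_0$, and preserves the first nonzero term of every series. So $\sigma_\lambda z$ also satisfies the sign conditions defining $Z$.

By continuity, $\sigma_\lambda$ commutes with $\exp$ on $\tau\mathbb R[[\tau]]$. For constant terms, put $\hat b(X)=\sum_jD^jb\,X^j/j!$. The homomorphism $b\mapsto\hat b$ turns $D$ into $d/dX$. So (4) becomes a set of linear differential equations, with solutions $\widehat{e^{a_i}}=e^{\hat a_i}$ for $i<m$ and $\widehat{e^{a_m}}=e^{\hat a_m+X}$. Substituting $X=\lambda$ gives
$$\sigma_\lambda(e^{v_i})=e^{\sigma_\lambda v_i}\quad(i<m),\qquad\sigma_\lambda Y=e^{\sigma_\lambda v_m+\lambda+\sigma_\lambda\eta}.$$

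Since $\eta$ has no constant term, $\lambda\equiv\lambda'\pmod{\tau^j}$ implies $\sigma_\lambda\eta\equiv\sigma_{\lambda'}\eta\pmod{\tau^{j+1}}$. The map $\lambda\mapsto-\sigma_\lambda\eta$ is thus a contraction of $\tau\mathbb R[[\tau]]$ and has a fixed point. For this $\lambda$ we have $\sigma_\lambda z=(w,e^w)$, where $w=\sigma_\lambda v$.

*Step 3: returning to real points.* Apply Artin approximation to the equations $P(w,e^w)=0$, for those defining polynomials $P$ of $Z$ that vanish on this formal arc. A convergent solution that agrees with $w$ to sufficiently high order also preserves the first nonzero terms of the remaining polynomials. Evaluating it at a small $\tau>0$ gives a real point $(v,e^v)\in Z$. This is the desired contradiction. ∎

**Proof of Theorem 4.4.** We use induction on the number $m$ of exponentials. The case $m=0$ is trivial. Let the program be given by $u_1,\dots,u_m,\Psi$, and choose a box $B$ containing its exponent vector $v(p)$ for all $p\in\Pi$. Let $W'$ be the set of pairs $(v,y)$ such that
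$$\forall p\in\Pi:\quad\Big(\bigwedge_{i\le m}v_i=u_i(p,y_{<i})\Big)\ \Longrightarrow\ (p,\Psi(p,y))\in W.$$
This set is semialgebraic. It contains every $(v,e^v)$, since for $y=e^v$ the premise forces $y$ to be the values computed by the program at $p$.

Apply Lemma 4.3 to $W'$. For $i<m$ put $y_i'=e^{v_i(p)/N}$. Then $y_i=(y_i')^N$, so the $y_i'$ are computed by a program with $m-1$ exponentials, and $v(p)$ is max-rational in $(p,y')$. Replace $y_m$ by $E(v(p),y')$. The premise above does not involve $y_m$, so the graph of the new program lies in $W$. The induction hypothesis now applies. ∎

**Proof of Theorem 4.5.** Choose $r$ at least as large as the depths of both networks, and apply Lemma 3.1.

Suppose first that the GPS has a mean or max readout. Its output is then Lipschitz in $s_1(p),\dots,s_k(p)$, with a constant independent of the graph. Approximate the $s_j$ uniformly by polynomials, and use the converse in Lemma 3.1 with the same readout.

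From now on the readout is a sum. The GPS outputs $A(c)=F(n\,s(p))$, where $s=\sum_jp_js_j$ is an exponential program. The function $A$ is definable. It is also Lipschitz, since $c\mapsto n\,s(c/n)$ is the homogeneous extension of a Lipschitz map on $\Pi$. Let $g$ be the output of the MPGNN+VN. Lemmas 3.2 and 4.2 provide $T$ and $\tilde g$.

*Step 1: the unbounded part.* Let $F^{\rm hom}$ be the MLP $F$ with its biases removed. It is positively homogeneous. Since ReLU is Lipschitz, $F^{\rm bd}=F-F^{\rm hom}$ is bounded.

Let $g_1,\dots,g_t$ be the polynomial pieces of $g$, and let $P_j(p)$ be the coefficient of $n^1$ in $g_j(n,p)$. Fix $c\in S$. Then $lc\in S$ for all integers $l\ge1$, and some index $j$ satisfies
$$g_j(ln,p)=g(lc)=ln\,F^{\rm hom}(s(p))+O(1)$$
for infinitely many $l$. Comparing coefficients gives $F^{\rm hom}(s(p))=P_j(p)$. By continuity,
$$F^{\rm hom}(s(p))\in\{P_1(p),\dots,P_t(p)\}\qquad(p\in\Pi_0).\tag{5}$$

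*Step 2: removing exponentials.* Let $W$ consist of the pairs $(p,z)\in\Pi\times\mathbb R^d$ that satisfy both of these conditions:

- if $p\in\Pi_0$, then $F^{\rm hom}(z)\in\{P_1(p),\dots,P_t(p)\}$;
- for every real $n>0$ with $np\in T$, we have $|F(nz)-\tilde g(np)|\le4\varepsilon$.

The set $W$ is semialgebraic and contains the graph of $s$. By Theorem 4.4 and (1), it contains the graph of some $\psi/Q$ with $\psi\in\mathcal L^d$, $Q\in\mathcal L$ and $Q\ge1$. In particular,
$$|F(n\psi/Q)-A|\le8\varepsilon\quad\text{on }S.\tag{6}$$

*Step 3: removing the denominator.* Define
$$\chi=\max_j\big(P_j-|F^{\rm hom}(\psi)-QP_j|\big)\in\mathcal L.$$
Write $\zeta=F^{\rm hom}(\psi/Q)$. The $j$-th term equals $P_j-Q|\zeta-P_j|$. This is at most $\zeta$, with equality wherever $\zeta=P_j$. By the first condition in $W$, we get $\chi=\zeta$ on $\Pi_0$. Hence, on $S$,
$$F(n\psi/Q)=n\chi+F^{\rm bd}(n\psi/Q).\tag{7}$$

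The function $F^{\rm bd}$ has finitely many affine pieces. On a piece with constant term $\gamma$, we have $\lambda\frac{d}{d\lambda}F^{\rm bd}(\lambda z)=F^{\rm bd}(\lambda z)-\gamma$, which is bounded. So there is a $\beta>0$ with
$$|F^{\rm bd}(\lambda z)-F^{\rm bd}(z)|\le\beta|\log\lambda|\qquad(z\in\mathbb R^d,\ \lambda>0).$$
Choose a positive polynomial approximation $R$ of $1/Q$ with $|\log(QR)|\le\varepsilon/\beta$ on $\Pi$. By (6) and (7),
$$|n\chi+F^{\rm bd}(nR\psi)-A|\le9\varepsilon\quad\text{on }S.$$
By Lemma 3.1, an MPGNN+Mean can place $(\chi,R\psi)$ at every vertex. A sum readout with the MLP $(x,z)\mapsto x+F^{\rm bd}(z)$ completes the network. ∎

**Proof of Corollary 4.6.** Both models contain MPGNN+Mean. Conversely, suppose that a GPS and an MPGNN+VN are each within $\varepsilon$ of $f$. They are within $2\varepsilon$ of each other, so Theorem 4.5 gives an MPGNN+Mean within $19\varepsilon$ of $f$. ∎

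**Proof of Corollary 4.7.** Here $\Delta=0$, the types are the features, and $\Pi_0=\Pi$.

(1) Necessity follows by the comparison of coefficients that gave (5). For sufficiency, let $P_1,\dots,P_t$ be the pieces of $\varphi$. By continuity, $\varphi$ is a single polynomial on each connected component of each sign cell of the differences $P_i-P_j$. So the sets $\{\varphi=P_j\}$ are closed and semialgebraic. Each is a finite union of sets defined by weak inequalities, and is therefore the zero set of some nonnegative $d_j\in\mathcal L$. After scaling the $d_j$, the Łojasiewicz inequality gives $|P_j-\varphi|^M\le d_j$ for a common $M$. Put
$$\varphi_n=\max_j\big(P_j-(n/\varepsilon)^{M-1}d_j\big).$$
At each point one term equals $\varphi$. A term with $P_j-\varphi>\varepsilon/n$ is at most $\varphi$. Hence $\varphi\le\varphi_n\le\varphi+\varepsilon/n$. A sum virtual node multiplies a value shared by all vertices by $n$, so an MPGNN+VN computes $n\varphi_n$.

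(2) If $\varphi\in\mathcal L$, an MPGNN+Mean computes $f_\varphi$ exactly. Conversely, suppose that both models express $f_\varphi$ and that $\varphi\not\equiv0$. By Corollary 4.6, some MPGNN+Mean is within $1$ of $f_\varphi$. Since $f_\varphi$ is unbounded, its readout is a sum, and its output is $F(n\,s(p))$ with $s\in\mathcal L^d$. Taking many copies of a graph gives $\varphi=F^{\rm hom}\circ s$ at every rational point of $\Pi$. By continuity this holds everywhere, so $\varphi\in\mathcal L$. ∎

**Proof of Theorem 4.8.** One sum aggregation gives every vertex its degree $d_v$. Let $d^*$ be the maximum degree.

*The MPGNN+VN.* A max virtual node broadcasts $d^*$. The readout computes the integer $t=\sum_v\big(2\operatorname{ReLU}(1+d_v-d^*)-1\big)$ and outputs $\operatorname{ReLU}(t+1)-\operatorname{ReLU}(t)$. This equals $f_{\rm top}$.

*The GPS.* A head with query $1$, keys $2d_u$ and values $d_u$ gives every vertex the same number $\mu\le d^*$. Put
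$$a_v=4\operatorname{ReLU}(d_v-\mu-\tfrac14),\qquad b_v=\min\{1,\operatorname{ReLU}(1+2(d_v-\mu))\}.$$
The readout outputs
$$\operatorname{ReLU}\Big(1-\sum_va_v-\operatorname{ReLU}\big(n-2\sum_vb_v\big)\Big).$$

If $f_{\rm top}=1$, then $d^*-\mu\le\max_{j\ge1}je^{-2j}<1/4$. So all $a_v$ vanish, $\sum_vb_v\ge n/2$, and the output is $1$.

Now let $f_{\rm top}=0$. If $d^*-\mu\ge1/2$, then some $a_v\ge1$. Otherwise $b_v$ is exactly the indicator of $d_v=d^*$, so $n-2\sum_vb_v\ge1$. In both cases the output is $0$.

*The lower bound.* Fix an MPGNN+Mean. Let $K$ be the number of its global means, counting the mean of its final features as the last one. We use disjoint unions of cliques without isolated vertices, described by their rational degree distributions.

At a vertex of degree $d$, sum aggregation multiplies the feature by $d$, while mean and max return it unchanged. Once the values of the first $i$ global means are fixed, the vector entering the next one is therefore a function of $d$. This function is polynomial of degree at most $D$ on each of at most $J$ intervals. The numbers $D$ and $J$ depend only on the network.

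We use the following construction. Fix a rational $\gamma\in(0,1)$ with $(1-\gamma)^K\ge2/3$. Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $0,\dots,D$. Given a length $M$, choose a large integer $h$. For any positive integer $x$, let $I'$ be the $M$ consecutive integers starting at $x+(D+1)h$. For a distribution $\nu$ on $I'$, let $\Phi(\nu)$ be $(1-\gamma)\nu$ together with the mass
$$\frac{\gamma}{D+1}-(1-\gamma)\,\mathbb E_{d\sim\nu}\Big[L_i\Big(\frac{d-x}h\Big)-L_i(D+1)\Big]$$
at $x+ih$, for $i=0,\dots,D$.

If $h$ is large enough in terms of $M$, $D$ and $\gamma$, these masses are positive for all $\nu$. They sum to $\gamma$, and they depend only on the moments of $\nu$ of order at most $D$. The expectation of each $L_i((d-x)/h)$ under $\Phi(\nu)$ is independent of $\nu$. Hence so are all moments of $\Phi(\nu)$ of order at most $D$.

We now build intervals $I_0\supseteq\dots\supseteq I_K$ of positive integers, and maps $\Phi_i$ on the distributions on $I_i$, with two properties.

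- $\Phi_i(\nu)$ is $(1-\gamma)^i\nu$ plus a remainder. The remainder has a fixed support below $I_i$ and depends only on the moments of $\nu$ of order at most $D$.
- On graphs with degree distribution $\Phi_i(\nu)$, the first $i$ global means do not depend on $\nu$.

Start with a long interval $I_0$ and the identity map. Given $I_i$, pass to a subinterval of length at least $|I_i|/J$ on which the vector entering mean $i+1$ is polynomial. Apply the construction inside this subinterval, and put $I_{i+1}=I'$ and $\Phi_{i+1}=\Phi_i\circ\Phi$. The moments of $\Phi(\nu)$ of order at most $D$ are fixed. So the old remainder is fixed, and so is the contribution of $\Phi(\nu)$ to mean $i+1$. Both properties are preserved. If $I_0$ is long enough, we can end with $|I_K|=2$.

Let $\nu$ and $\nu'$ give the larger element of $I_K$ mass $3/4$ and $1/4$, respectively. Realize $\Phi_K(\nu)$ and $\Phi_K(\nu')$ by graphs with the same number $n$ of vertices. Any sufficiently divisible $n$ works, so we may assume that all degrees are at most $\omega(n)$. The first graph has $f_{\rm top}=1$, and the second has $f_{\rm top}=0$.

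All global means agree on the two graphs, so vertices of equal degree have equal final features. The graphs also have the same size, the same set of degrees and the same mean final feature. Sum, mean and max readouts therefore all agree, and the network errs by at least $1/2$ on one of the two graphs. ∎
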